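# Time-Uniform Particle Filters from Black-Box One-Step Solvers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article concerns the filtering of a Markov signal in a Hilbert space, when its transition can only be approximated. Suppose that some randomized quadrature rule computes one-step expectations of smooth functions with root-mean-square error $\delta$ at cost $\delta^{-\kappa}$, and that the sum of its absolute weights is subpolynomial in $1/\delta$. It is shown that the filter can then be computed online, with mean-square error $\mathcal O(\varepsilon^2)$ uniformly in time, at cost $\mathcal O(\varepsilon^{-\max(2,\kappa)-\eta})$ per observation for every $\eta>0$.

The likelihoods and test functions are assumed smooth and bounded, with the likelihoods bounded away from zero. The exact filter must forget exponentially fast and preserve smoothness uniformly in time. Some smooth simulation scheme must converge at a polynomial rate, however slow. No densities, couplings or contraction of trajectories are needed, and the number $2$ cannot be lowered.

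An online multi-index particle filter follows. The hypotheses on the model and the solver are verified for the two-dimensional Navier–Stokes equations, with any viscosity and white noise on four Fourier modes. For that model, with such likelihoods and test functions, the optimal cost exponent is exactly $2$.

## 1 Introduction

A stochastic differential equation, ordinary or partial, is usually discretized before its expectations are computed. Much is known about doing this cheaply over one interval of time. Multilevel Monte Carlo (MLMC) [9], its antithetic [10] and multi-index [14] variants, extrapolation and cubature all return a weighted sample. In most of them the saving comes from cancellation between positive and negative weights.

In filtering, this prediction step is repeated indefinitely. The sample must then be resampled, which destroys the cancellation. Jasra, Kamatani, Law and Zhou [16] addressed this for MLMC by resampling fine and coarse particles together. Their multilevel particle filter (MLPF) keeps half of the forward variance rate, with constants depending on the horizon. They asked whether the full rate can be kept.

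Several answers have been published for particular settings.

- Jasra and Yu [18] and Ballesio et al. [4] bound asymptotic variances when the transition density is known or the signal is scalar. The bounds of [18] are uniform in time.
- The antithetic filter of [17] has cost $\mathcal O(\varepsilon^{-2}\log^2\varepsilon)$ at a fixed time.
- Beh, Del Moral and Jasra [5] show that the loss caused by maximally coupled resampling is real. They give a Schrödinger bridge filter which inherits the rate of the coupled dynamics.
- Heine and Burrows [15] use signed weights in a multilevel bootstrap filter.
- For uniformly elliptic diffusions, the exact sampler of [6] removes discretization altogether.

Each of these is built around one forward method. The underlying question is whether filtering is intrinsically more expensive than prediction.

Theorem 4.1 shows that, for smooth and stable models, it is not, at the level of cost exponents and above the Monte Carlo exponent $2$. It converts any one-step quadrature rule with subpolynomial absolute weights into a time-uniform filter. The rule is called as a black box and need not involve levels, couplings or strong convergence. The only other numerical ingredient is a smooth simulation scheme, whose rate does not affect the exponent. Thus an improvement of the forward solver within this class is automatically an improvement of the filter.

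The theorem does not require the exact and approximate kernels to be close in total variation, which generally fails for partial differential equations. Nor does it require nearby trajectories to contract, or to be forced together by a change of measure as in [8]. It therefore applies to the Navier–Stokes equations with the highly degenerate noise of [13, 19]. For smooth likelihoods bounded above and below, and smooth test functions, Theorem 5.1 gives a fully discrete filter of cost $\varepsilon^{-2-\eta}$ per observation and a matching lower bound on the exponent. Filter stability for these equations was proved in [22], without a rate, when sufficiently many modes are forced.

The method is a particle form of defect correction [21]. Inserting a signed rule at every step can make the absolute weights grow exponentially. Here particles follow the cheap scheme, and each line of descent receives only a bounded number of signed corrections. Iterated defects were used by Alfonsi and Bally [2] to build high-order forward schemes. The perturbation argument with loss of derivatives is in the spirit of [12].

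## 2 Set Up

Let $H$ be a separable Hilbert space with norm $|\cdot|$. The signal is a Markov chain on $H$ with kernel $M$, started at $x_0$. The observations are fixed, and $G_n(x)$ denotes the likelihood of the $n$-th one, up to a factor independent of $x$. Put
$$Q_n\psi=M(G_n\psi),\qquad Q_{p,n}=Q_{p+1}\cdots Q_n,\qquad \pi_{p,n}(\varphi)=\frac{Q_{p,n}\varphi(x_0)}{Q_{p,n}1(x_0)}.$$
The filter is $\pi_n=\pi_{0,n}$, and $\pi_{p,n}$ is the filter restarted from $x_0$ at time $p$. With $\lambda_n=\pi_{n-1}(Q_n1)$, define $\bar Q_n=Q_n/\lambda_n$ and its products $\bar Q_{p,n}$. Then $\pi_p\bar Q_{p,n}=\pi_n$.

Two weight functions $1\le W\le V\le\infty$ are fixed, with $W$ finite and continuous and $V(x_0)<\infty$. On a first reading one may take $W=V=1$. For $\psi\in C^m(H)$ let
$$\|\psi\|_m=\max_{0\le j\le m}\ \sup_x\frac{\|D^j\psi(x)\|}{W(x)},$$
and let $|||\psi|||_m$ be the same norm with $W$ replaced by $1$. The $L^p$ norm of a random variable is written $\|\cdot\|_{\mathbb L_p}$. The symbol $\delta^{-o(1)}$ denotes a factor bounded by $C_b\delta^{-b}$ for every $b>0$. No constant depends on a time index.

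**Assumption 2.1 (Observations).** There is a $c\ge1$ with $c^{-1}\le G_n\le c$, and $\sup_n|||G_n|||_m<\infty$ for every $m$.

For example, this holds for every data sequence if the sensors have bounded values and bounded derivatives of all orders, and the noise is additive and Cauchy.

**Assumption 2.2 (Stability).** There is a $\rho\in(0,1)$ such that, for all $p\le n$:

1. $\|\bar Q_{p,n}\psi\|_m\le C_m\|\psi\|_m$ for every $m\ge0$, and $\bar Q_{p,n}1(x_0)\ge C^{-1}$;
2. $|\pi_n(\varphi)-\pi_{p,n}(\varphi)|\le C\rho^{n-p}|||\varphi|||_1$.

This concerns the exact model only. Appendix B gives sufficient conditions on $M$.

**Assumption 2.3 (A convergent scheme).** There are Markov kernels $M_\delta$, $0<\delta\le1$, and a number $\kappa_0\in(0,\infty)$ such that:

1. for every $m$ there is an $m'$ with $\|M_\delta\psi\|_m\le C_m\|\psi\|_m$ and $\|(M-M_\delta)\psi\|_m\le C_m\delta\|\psi\|_{m'}$;
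2. $(M_\delta V^2)^{1/2}\le\widetilde W$, for a function $\widetilde W$ independent of $\delta$ with $\|\widetilde W\|_m<\infty$ for all $m$;
3. one sample from $M_\delta(x,\cdot)$ costs at most $C\delta^{-\kappa_0}$.

Costs are expected numbers of operations, uniformly in $x$. They include evaluating $V$, the likelihood and the test function at each new point.

## 3 Particle Filters from One-Step Solvers

The admissible solvers are described first, followed by the filter.

### 3.1 One-Step Solvers

A *weighted sample* is a finite sum $\mu=\sum_iw_i\delta_{x_i}$ with real weights and $V(x_i)<\infty$. Repeated points need not be merged. Write $|\mu|=\sum_i|w_i|\delta_{x_i}$ and $\|\mu\|_V=|\mu|(V)$.

**Assumption 3.1 (A solver with exponent $\kappa$).** There is an $s\ge0$ such that, for $0<\delta\le1$ and $V(x)<\infty$, one can generate a random weighted sample $S_\delta(x)$ with:

1. $\|S_\delta(x)(\psi)-M\psi(x)\|_{\mathbb L_2}\le\delta^{1-o(1)}V(x)\|\psi\|_s$;
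2. $\big\|\,\|S_\delta(x)\|_V\big\|_{\mathbb L_2}\le\delta^{-o(1)}V(x)$;
3. $\mathrm{COST}\le\delta^{-\kappa-o(1)}$.

The rule may be deterministic or random, and it may adapt to $x$ and to its own randomness. It may not depend on $\psi$.

### 3.2 The Filter

Fix $\varepsilon=2^{-L}$ and $\tau\in(0,1]$, and set
$$\delta=\varepsilon^\tau,\qquad J=\lceil1/\tau\rceil,\qquad k=\lceil\log\varepsilon/\log\rho\rceil .$$
A *draw* from $\mu=\sum_iw_i\delta_{x_i}$ selects $i$ with probability $|w_i|V(x_i)/\|\mu\|_V$ and returns
$$\xi=x_i,\qquad g=\operatorname{sign}(w_i)\,\|\mu\|_V/V(x_i).$$
Thus $\mathbb E[g\delta_\xi]=\mu$ and $\mathbb E[|g|\delta_\xi]=|\mu|$. Using independent draws, define a crude and an accurate prediction step:
$$\mathsf C\mu=4^{-L}\sum_{i=1}^{4^L}g_i\delta_{Y_i},\qquad Y_i\sim M_\delta(\xi_i,\cdot),$$
$$\mathsf A\mu=\sum_{l=0}^L4^{l-L}\sum_{i=1}^{4^{L-l}}g_{l,i}\big[S_{2^{-l}}(\xi_{l,i})-S_{2^{1-l}}(\xi_{l,i})\big].$$
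Here $S_2:=0$, both steps map the zero sample to zero, and every call uses fresh randomness.

A *run* started at time $p$ maintains $J+1$ weighted samples.

**Initialize** $\mu^0_p=\delta_{x_0}$ and $\mu^1_p=\dots=\mu_p^J=0$.

**For** $t=p,\dots,p+2k-1$ and $j=0,\dots,J$, with $\mu_t^{-1}=0$, set
$$\mu^j_{t+1}=G_{t+1}\cdot\big(\mathsf C\mu^j_t+\mathsf A\mu_t^{j-1}-\mathsf C\mu_t^{j-1}\big).\tag{1}$$

The sample $\mu^0$ is an ordinary particle filter for $M_\delta$. The sample $\mu^j$ holds the particles which have been corrected $j$ times.

A run is started at every multiple of $k$, so at most two are updated at a time. At time $n$, take the run started at $p=\max\{0,k\lfloor n/k\rfloor-k\}$. The estimator $\widehat\pi_n(\varphi)$ is
$$\frac{\sum_j\mu_n^j(\varphi)}{\sum_j\mu^j_n(1)},$$
clipped to $[-\sup|\varphi|,\sup|\varphi|]$. It is set to $0$ if the denominator vanishes.

## 4 Theoretical Results

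### 4.1 Main Result

**Theorem 4.1.** Let Assumptions 2.1–2.3 and 3.1 hold, and let $\eta>0$. There are $m$ and $C$ such that, for every $\varepsilon\in(0,1)$, the filter of Section 3.2 with suitable $L$ and $\tau$ satisfies
$$\sup_{n\ge0}\ \mathbb E\big[(\widehat\pi_n(\varphi)-\pi_n(\varphi))^2\big]\le C\varepsilon^2|||\varphi|||_m^2,$$
at a cost per observation of at most $C\varepsilon^{-\max(2,\kappa)-\eta}$. The numbers $m$ and $C$ depend only on $\eta$, $V(x_0)$ and the constants in the assumptions.

*Proof.* Consider the run used at time $n$. Either $p=0$ or $n-p\ge k$, so $|\pi_n(\varphi)-\pi_{p,n}(\varphi)|\le C\varepsilon|||\varphi|||_1$.

Write $\Gamma(\varphi)=\bar Q_{p,n}\varphi(x_0)$ and $\widehat\Gamma(\varphi)=(\lambda_{p+1}\cdots\lambda_n)^{-1}\sum_j\mu_n^j(\varphi)$. Recall that $\Gamma(1)\ge C^{-1}$. Separating the event $\widehat\Gamma(1)<\Gamma(1)/2$, on which the clipping is used, gives
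$$|\widehat\pi_n(\varphi)-\pi_{p,n}(\varphi)|\le C|\widehat\Gamma(\varphi)-\Gamma(\varphi)|+C\sup|\varphi|\,|\widehat\Gamma(1)-\Gamma(1)|.$$
By Theorem 4.2 below, the root-mean-square error is at most $\varepsilon^{1-o(1)}|||\varphi|||_m$.

The step $\mathsf C$ costs $\varepsilon^{-2-\tau\kappa_0-o(1)}$. The step $\mathsf A$ costs
$$\varepsilon^{-o(1)}\sum_{l\le L}4^{L-l}2^{\kappa l}\le\varepsilon^{-\max(2,\kappa)-o(1)}.$$
Preparing the draws takes time linear in the size of a sample, which is bounded by the cost of creating it. Take $\tau=\min\{1,\eta/(2\kappa_0)\}$, and run the filter at accuracy of order $\varepsilon^{1+\eta'}$ for a small enough $\eta'>0$. $\square$

The estimate on which this rests is proved in Appendix A.

**Theorem 4.2.** Under the same assumptions, for each $\tau$ there is an $m$ such that, for all small $\varepsilon$, every run and all $p\le n\le p+2k$,
$$\|\widehat\Gamma(\varphi)-\Gamma(\varphi)\|_{\mathbb L_2}\le\varepsilon^{1-o(1)}\|\varphi\|_m .$$

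### 4.2 Multilevel and Multi-Index Filters

**Corollary 4.1.** Let Assumptions 2.1–2.3 hold, and let $\alpha,\beta,\gamma\in(0,\infty)^q$ with $\alpha_i\ge\beta_i/2$. Suppose that random weighted samples $\Delta_l(x)$, $l\in\mathbb N_0^q$, can be generated at cost $C2^{\gamma\cdot l}$. Suppose also that $\sum_l\mathbb E\Delta_l(x)(\psi)=M\psi(x)$, that $\big\|\,\|\Delta_l(x)\|_V\big\|_{\mathbb L_2}\le CV(x)$, and that
$$|\mathbb E\Delta_l(x)(\psi)|\le C2^{-\alpha\cdot l}V(x)\|\psi\|_s,\qquad \operatorname{var}\Delta_l(x)(\psi)\le C2^{-\beta\cdot l}V(x)^2\|\psi\|_s^2.$$
Then Theorem 4.1 holds with $\kappa=2+\max_i(\gamma_i-\beta_i)_+/\alpha_i$.

*Proof.* Let $\mathcal I=\{l:2^{-\alpha\cdot l}\ge\delta\}$, which has $\delta^{-o(1)}$ elements. For $l\in\mathcal I$ one has $\delta^{-2}2^{-\beta\cdot l}\ge1$. Let $S_\delta(x)$ be the sum over $l\in\mathcal I$ of averages of $\lceil\delta^{-2}2^{-\beta\cdot l}\rceil$ independent copies of $\Delta_l(x)$.

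Each average has variance at most $C\delta^2V(x)^2\|\psi\|_s^2$. The bias is controlled by $\sum_{l\notin\mathcal I}2^{-\alpha\cdot l}\le\delta^{1-b}\sum_l2^{-b\alpha\cdot l}$, for any $b\in(0,1)$. Assumption 3.1(2) follows from Minkowski's inequality. The index $l$ costs at most $C\delta^{-2}2^{(\gamma-\beta)\cdot l}\le C\delta^{-2}2^{(\kappa-2)\alpha\cdot l}\le C\delta^{-\kappa}$. $\square$

This $\kappa$ is the forward exponent of [14], and of [9] when $q=1$. Antithetic increments are included. Table 1 gives the comparison.

| Method | Cost exponent | Horizon |
|---|---|---|
| Single-level sampling | $2+\gamma/\alpha$ | one step |
| MLMC [9] | $2+(\gamma-\beta)_+/\alpha$ | one step |
| MLPF [16] | $2+(\gamma-\beta/2)_+/\alpha$ | fixed |
| Corollary 4.1 | $2+\max_i(\gamma_i-\beta_i)_+/\alpha_i+\eta$ | all times |
| Theorem 4.1 | $\max(2,\kappa)+\eta$ | all times |

*Table 1: Exponents of $1/\varepsilon$, ignoring logarithms. The last two rows require Assumptions 2.1–2.3.*

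### 4.3 A Lower Bound

Prediction from $x_0$ is the case $n=1$, $G_1=1$ of filtering. Hence filtering cannot have a smaller exponent than prediction on the same test functions. The role of the number $2$ is explained by Bakhvalov's argument [3].

**Proposition 4.1.** Suppose that for each $d$ there are a time $n$ and a bounded linear map $H\to\mathbb R^d$ under which the image of $\pi_n$ dominates a positive multiple of Lebesgue measure on some cube. Then for all $m$ and $\eta>0$ there are $n$ and $c'>0$ with the following property.

Let a randomized algorithm access $\varphi$ through point evaluations, and estimate $\pi_n(\varphi)$ with mean-square error at most $\varepsilon^2$ whenever $|||\varphi|||_m\le1$. If $\varepsilon$ is small, then for some such $\varphi$ it makes at least $c'\varepsilon^{-2+\eta}$ evaluations on average.

*Proof.* Cut the cube into $b^d$ subcubes. Place a rescaled smooth bump of height proportional to $b^{-m}$ in each, and pull the bumps back to $H$. This gives disjointly supported functions $f_i$ with $|||\sum_i\pm f_i|||_m\le1$ and $\pi_n(f_i)\ge c''b^{-m-d}$.

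Choose the signs independently and uniformly. Each evaluation reveals at most one sign, and the unseen signs remain conditionally independent and uniform. With at most $b^d/2$ evaluations on average, the mean-square error is therefore at least $\frac12c''^2b^{-2m-d}$. Taking $b$ to be a small multiple of $\varepsilon^{-2/(d+2m)}$ shows that a multiple of $\varepsilon^{-2d/(d+2m)}$ evaluations is needed. Now take $d$ large. $\square$

## 5 Examples

**A shift.** Let $H=\ell^2$, $x_0=0$, $G_n=1$ and $X_n=(U_n,\frac12X_{n-1})$, where the $U_n$ are independent and uniform on $[0,1]$. Assumptions 2.1–2.3 hold with $W=V=(1+|x|^2)^{1/2}$, $\rho=1/2$ and $M_\delta=M$. The midpoint rule is a solver with $\kappa=1$.

The first $d$ coordinates of $X_d$ are uniform on a box, so Proposition 4.1 applies. Thus $\max(2,\kappa)$ cannot be replaced by $\kappa$ in Theorem 4.1.

**The Navier–Stokes equations.** Let $H$ be the space of mean-zero functions in $L^2(\mathbb R^2/2\pi\mathbb Z^2)$. The vorticity solves
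$$dX_t=\big(\nu\Delta X_t-B(X_t,X_t)\big)dt+d\omega_t,\qquad B(u,v)=(\mathcal Ku)\cdot\nabla v,\tag{2}$$
where $\mathcal K$ is the Biot–Savart operator and
$$\omega_t(z)=\omega^1_t\sin z_1+\omega_t^2\cos z_1+\omega_t^3\sin(z_1+z_2)+\omega_t^4\cos(z_1+z_2).$$
The $\omega^i$ are independent standard Brownian motions. Let $P_t$ be the transition semigroup and $M=P_1$.

**Theorem 5.1.** Let $\nu>0$, let $x_0$ be a trigonometric polynomial, and let Assumption 2.1 hold. Suppose that the likelihoods and $\varphi$ can be evaluated on a trigonometric polynomial at a cost polynomial in its degree. For every $\eta>0$ there are $m$ and $C$ such that, for every $\varepsilon\in(0,1)$, a fully discrete online filter for (2) satisfies
$$\sup_{n\ge0}\ \mathbb E\big[(\widehat\pi_n(\varphi)-\pi_n(\varphi))^2\big]\le C\varepsilon^2|||\varphi|||_m^2$$
at cost $C\varepsilon^{-2-\eta}$ per observation. The constants depend on the data only through the bounds in Assumption 2.1.

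For no $m$ can an algorithm that accesses $\varphi$ through point evaluations achieve an exponent below $2$.

The proof is in Appendix C.

## 6 Conclusions

For smooth and stable models, time-uniform filtering has been reduced to one-step quadrature with subpolynomial absolute weights. The cost exponent is preserved, up to an arbitrarily small $\eta$, whenever it is at least $2$.

The result concerns exponents only. The order $m$ and the constant $C$ grow as $\eta\to0$, and no numerical experiments are reported. It would be useful to know the best exponent at a fixed order of smoothness. Likelihoods that are not bounded away from zero, and solvers that adapt to the test function, are not covered.

## Appendix A: $\mathbb L_2$-Error

The steps $\mathsf A$ and $\mathsf C$ commute with multiplication by positive constants. One may therefore replace $G_t$ by $G_t/\lambda_t\in[c^{-2},c^2]$. Then $Q_t=\bar Q_t$ and $\widehat\Gamma=\sum_j\mu_n^j$. Throughout, $\varepsilon$ is small and all times lie in $[p,p+2k]$.

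### A.1 One Step

**Lemma A.1.** Let $\mu$ be a fixed weighted sample and let $|f|\le V$. Then
$$\|\mathsf C\mu(f)-\mu(M_\delta f)\|_{\mathbb L_2}+\big\|\,|\mathsf C\mu|(f)-|\mu|(M_\delta f)\big\|_{\mathbb L_2}\le C\varepsilon\|\mu\|_V,$$
$$\|\mathsf A\mu(\psi)-\mu(M\psi)\|_{\mathbb L_2}\le\varepsilon^{1-o(1)}\|\mu\|_V\|\psi\|_s,$$
$$\big\|\,\|\mathsf A\mu\|_V+\|\mathsf C\mu\|_V\big\|_{\mathbb L_2}\le\varepsilon^{-o(1)}\|\mu\|_V .$$

*Proof.* Both quantities in the first line are errors of averages of $\varepsilon^{-2}$ independent unbiased terms. The second moment of a term is at most $\|\mu\|_V^2\sup(M_\delta V^2/V^2)\le C\|\mu\|_V^2$, because $\widetilde W\le CV$.

A level-$l$ term of $\mathsf A\mu(\psi)$ has $\mathbb L_2$ norm at most $2^{-l}\varepsilon^{-o(1)}\|\mu\|_V\|\psi\|_s$. For $l\ge1$, this follows by comparing both solver calls with $M\psi(\xi)$. For $l=0$, it follows from Assumption 3.1(2).

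Each of the $L+1$ averages therefore has standard deviation at most $\varepsilon^{1-o(1)}\|\mu\|_V\|\psi\|_s$. Their means telescope to $\mathbb E[g\,S_\varepsilon(\xi)(\psi)]$, whose distance from $\mu(M\psi)$ obeys the same bound.

The third line follows from Assumption 3.1(2) and Minkowski's inequality, and from the first line with $f=V$. $\square$

### A.2 The Defect Expansion

Put $K_t\psi=M_\delta(G_t\psi)$, $K_{t,u}=K_{t+1}\cdots K_u$ and $E_t=Q_t-K_t$.

An operator $T$ is said to have *size $r$* if for every $m$ there are $m'$ and $C$, independent of $\varepsilon$ and the times, with $\|T\psi\|_m\le Cr\|\psi\|_{m'}$. Sizes multiply in products with a fixed number of factors. By assumption, $Q_{t,u}$ has size $1$ and $E_t$ has size $\delta$.

**Lemma A.2.** $K_{t,u}$ has size $1$.

*Proof.* Fix $m$. Assumption 2.3(1) gives the crude bound $\|K_{t,v}\psi\|_m\le C_m^{2k}\|\psi\|_m\le C\varepsilon^{-b}\|\psi\|_m$, where $b$ depends on $m$. Choose an integer $I$ with $\tau I>b$. Apply the identity
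$$K_{t,u}=Q_{t,u}-\sum_{v=t+1}^uK_{t,v-1}E_vQ_{v,u}$$
$I$ times, always to the left factor.

For each $i<I$, this produces at most $(2k)^i$ products $QEQ\cdots EQ$ with $i$ factors $E$. Their total size is $(2k\delta)^i\le1$.

There remain at most $(2k)^I$ products $KEQ\cdots EQ$ with $I$ factors $E$. Applied to $\psi$, their sum has $\|\cdot\|_m$ norm at most $C\varepsilon^{-b}(2k\delta)^I\|\psi\|_{m'}\le C\|\psi\|_{m'}$, for a suitable $m'$. $\square$

Expand $Q_{t,n}=(K_{t+1}+E_{t+1})\cdots(K_n+E_n)$, and let $T^i_{t,n}$ be the sum of the terms with exactly $i$ factors $E$. By Lemma A.2, $T_{t,n}^i$ has size $(2k\delta)^i\le1$ for $i\le J$. Grouping the remaining terms by the position of their $(J+1)$-th factor $E$ gives
$$Q_{p,n}-\sum_{i\le J}T^i_{p,n}=\sum_{v=p+1}^nT^J_{p,v-1}E_vQ_{v,n}.\tag{3}$$
This operator has size $(2k\delta)^{J+1}\le C\varepsilon$.

### A.3 The Absolute Weights

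**Lemma A.3.** For $0\le j\le J$, one has $a_j:=\max_t\big\|\,\|\mu_t^j\|_V\big\|_{\mathbb L_2}\le\varepsilon^{-o(1)}$.

*Proof.* Each $a_j$ is finite by Lemma A.1. Fix $u$, and let $f_t=K_{t,u}V\ge0$ for $t\le u$. Then $f_u=V$. For $t<u$, Assumption 2.3(2) and Lemma A.2 give $f_t\le CK_{t,u-1}\widetilde W\le CV$.

By (1) and Lemma A.1, applied conditionally on the past,
$$|\mu^j_{t+1}|(f_{t+1})\le|\mu_t^j|(f_t)+e_t+C\|\mathsf A\mu_t^{j-1}\|_V+C\|\mathsf C\mu_t^{j-1}\|_V,$$
where $\|e_t\|_{\mathbb L_2}\le C\varepsilon a_j$. Sum over $p\le t<u$, take $\mathbb L_2$ norms and maximize over $u$. With $a_{-1}=0$, this yields
$$a_j\le CV(x_0)+Ck\varepsilon a_j+k\varepsilon^{-o(1)}a_{j-1}.$$
For small $\varepsilon$ one has $Ck\varepsilon\le1/2$. Since $J$ does not depend on $\varepsilon$, induction on $j$ completes the proof. $\square$

### A.4 Proof of Theorem 4.2

Let $\psi_t^j=\sum_{i\le J-j}T^i_{t,n}\varphi$ and $\psi_t^{J+1}=0$. For a suitable $m$,
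$$\|\psi_t^j\|_s\le C\|\varphi\|_m,\qquad \psi_t^j=K_{t+1}\psi_{t+1}^j+E_{t+1}\psi_{t+1}^{j+1}.$$
Put $Z_t=\sum_j\mu_t^j(\psi_t^j)$. Then $Z_n=\widehat\Gamma(\varphi)$, and (3) gives $|Z_p-\Gamma(\varphi)|\le C\varepsilon\|\varphi\|_m$.

If in (1) each $\mathsf C\mu$ were replaced by $\mu M_\delta$ and each $\mathsf A\mu$ by $\mu M$, then $Z_{t+1}$ would equal
$$\sum_j\big[\mu_t^j(K_{t+1}\psi_{t+1}^j)+\mu_t^{j-1}(E_{t+1}\psi_{t+1}^j)\big]=Z_t .$$
Hence $Z_{t+1}-Z_t$ is a sum of at most $3(J+1)$ one-step errors, tested against the deterministic functions $G_{t+1}\psi^j_{t+1}$. Lemmas A.1 and A.3 give $\|Z_{t+1}-Z_t\|_{\mathbb L_2}\le\varepsilon^{1-o(1)}\|\varphi\|_m$. Summing over at most $2k$ steps proves the theorem. $\square$

## Appendix B: Stability of the Feynman–Kac Semigroup

The proof below combines an invariant cone with the subtraction of common mass used by Young [23].

**Proposition B.1.** Let $W(x)=e^{a|x|^2}$ with $a>0$, and let Assumption 2.1 hold. Suppose that:

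- **(B1)** $MW\le CW^\vartheta$ for some $\vartheta\in(0,1)$, and $M\psi$ is continuous whenever $\|\psi\|_0<\infty$.
- **(B2)** For all $m\ge1$ and $\theta>0$ there is a $C$ with $\|M\psi\|_m\le\theta\|\psi\|_m+C\|\psi\|_{m-1}$.
- **(B3)** For every ball $\mathbb B$ and $\theta>0$ there is a $C$ with $\|Mf\|_1\le\theta\|f\|_1+C\inf_{\mathbb B}Mf$ for all $f\ge0$.

Then Assumption 2.2 holds, with constants depending on the data only through Assumption 2.1.

*Proof.* By (B1) and Jensen's inequality, $\pi_t(W)\le c^2\pi_{t-1}(MW)\le C\pi_{t-1}(W)^\vartheta$. Hence $\sup_t\pi_t(W)\le C_1<\infty$.

Choose a centred ball $\mathbb B\ni x_0$ so large that $\pi_t(\frac12\mathbb B)\ge\frac12$ for all $t$, and $M(x,\mathbb B)\ge\frac12$ for all $x\in\mathbb B$. Both are possible by Markov's inequality, the second because $\vartheta<1$.

*The cone.* Write $I(f)=\inf_{\mathbb B}f$. For $f\ge0$, the choice of $\mathbb B$ and (B3) give
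$$I(f)\le2c\,I(Q_tf),\qquad\|Q_tf\|_1\le(8c)^{-1}\|f\|_1+C_2I(Q_tf).$$
Let $\Lambda=\max\{3,2C_2,\|W^\vartheta\|_1\}$ and $\mathcal C_\Lambda=\{f\ge0:\|f\|_1\le\Lambda I(f)\}$. The two inequalities show that $\bar Q_t\mathcal C_{2\Lambda}\subset\mathcal C_\Lambda$. For $f\in\mathcal C_\Lambda$,
$$\|f\|_1\le2\Lambda\pi_t(f),\qquad\pi_t(f)\le C_1\Lambda I(f).\tag{4}$$

*Assumption 2.2(1).* Both $1$ and $W^\vartheta$ lie in $\mathcal C_\Lambda$. Since $\pi_p\bar Q_{p,n}=\pi_n$, (4) gives
$$\bar Q_{p,n}1(x_0)\ge(C_1\Lambda)^{-1},\qquad\|\bar Q_{p,n}W^\vartheta\|_1\le2\Lambda C_1 .$$
As $|\bar Q_n\psi|\le C\|\psi\|_0W^\vartheta$, the case $m=0$ follows. By (B2), $\|\bar Q_t\psi\|_m\le\frac12\|\psi\|_m+C\|\psi\|_{m-1}$. Iterating this gives the case $m$ from the case $m-1$.

*Assumption 2.2(2).* Let $|||\varphi|||_1\le1$. Take a smooth $\chi$ with $1_{\frac12\mathbb B}\le\chi\le1_{\mathbb B}$ and $\|\chi\|_1<\infty$. Choose $u>0$ so that $u'=uC_1\Lambda$ satisfies $u'\le\frac14$ and $u'\|\chi\|_1\le\Lambda/2$.

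Start from $f_n=(\varphi+2)/\pi_n(\varphi+2)$ and $g_n=1$, which lie in $\mathcal C_\Lambda$. Given $f_t,g_t\in\mathcal C_\Lambda$ with $\pi_t(f_t)=\pi_t(g_t)=b_t$, put
$$f_{t-1}=\bar Q_t(f_t-ub_t\chi),\qquad g_{t-1}=\bar Q_t(g_t-ub_t\chi).$$
By (4), $ub_t\le u'I(f_t)$. So $f_t-ub_t\chi$ is nonnegative, has norm at most $\frac32\Lambda I(f_t)$, and is at least $\frac34I(f_t)$ on $\mathbb B$. It lies in $\mathcal C_{2\Lambda}$, and hence $f_{t-1}\in\mathcal C_\Lambda$. The same holds for $g_{t-1}$. Their common mean is $b_{t-1}=b_t(1-u\pi_t(\chi))\le(1-u/2)b_t$.

Finally, $f_p-g_p=\bar Q_{p,n}(\varphi-\pi_n(\varphi))/\pi_n(\varphi+2)$, and (4) bounds its norm by $4\Lambda(1-u/2)^{n-p}$. Evaluate at $x_0$ and divide by $\bar Q_{p,n}1(x_0)$. $\square$

## Appendix C: Estimates for the Navier–Stokes Equations

### C.1 Known Results

Write $|u|_\sigma=|(-\Delta)^{\sigma/2}u|$, and let $X_0=x\in H$ and $0<t\le1$. The following published results are used.

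- **(F1)** [13, Lemma 4.10]. Let $\Xi=\sup_{r\le1}|X_r|^2+\int_0^1|X_r|_1^2dr$. For all small $b>0$, one has $\mathbb Ee^{b|X_t|^2}\le C\exp(be^{-\nu t}|x|^2)$ and $\mathbb Ee^{b\Xi}\le Ce^{Cb|x|^2}$.
- **(F2)** [19, Theorem 1.1, Propositions 3.4 and 3.5]. Almost surely the Malliavin matrix of $X_t$ is injective. Equivalently, the derivative of $X_t$ in Cameron–Martin directions has dense range. Every finite-dimensional orthogonal projection of $X_t$ has a smooth positive density.
- **(F3)** [1]. As $\omega$ ranges over continuous paths in the four forced modes, the values of $X_t$ are dense in $H$.

The solution depends continuously on $(x,\omega)$. So (F3) implies that $P_t(\cdot,O)$ is positive and lower semicontinuous for each nonempty open set $O$.

Incompressibility and the embedding $H^{1/2}\subset L^4$ give $\langle B(u,v),v\rangle=0$ and
$$|B(u,v)|_{-1}\le C|u|_{-1/2}|v|_{1/2},\qquad|\langle B(u,v),\zeta\rangle|\le C|u|\,|v|_1|\zeta|^{1/2}|\zeta|_1^{1/2}.\tag{5}$$

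A random variable $\Theta$ depending on $x$ is called *tame* if $\|\Theta\|_{\mathbb L_r}\le C_{r,b}e^{b|x|^2}$ for all $r<\infty$ and $b>0$, uniformly in any discretization parameters. Sums and products of tame variables are tame. By (F1), polynomials in $\Xi$ are tame. So is $\exp(C\int_0^1|X_r|_1^{4/3}dr)$, because $4/3<2$. Below, $\Theta$ denotes a tame variable which may change from line to line.

### C.2 The Equation and a Scheme

**Lemma C.1.** For each integer $\sigma\ge1$, the variable $|X_t|_\sigma$ is tame, and $\sup_{r\le1}|X_r|_\sigma\le|x|_\sigma+\Theta$. The solution $X_t$ is smooth in $x$ and in any finite set of Cameron–Martin directions, and all these derivatives have tame norms. The operator $D_xX_t$ is compact.

*Proof.* Young's inequality for Fourier coefficients, followed by interpolation, gives
$$|B(X,X)|_{\sigma-1}\le C\big(|X|_{1/2}|X|_\sigma+|X|\,|X|_{\sigma+1/2}\big)\le C|X|^{1+\iota}|X|_{\sigma+1}^{1-\iota},$$
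where $\iota=1/(2\sigma+2)$. Hence $v=X-\omega$ satisfies
$$\tfrac d{dt}|v|_\sigma^2+\nu|v|_{\sigma+1}^2\le\Theta,$$
with $\Theta$ a polynomial in $\sup|X|$ and $\sup|\omega|$. This proves the bound on the supremum. Since $\int_0^1|v|_1^2$ is tame, induction on $\sigma$ over shrinking time intervals shows that $|X_t|_\sigma$ is tame.

Consider next the linear equation $\partial_t\zeta-\nu\Delta\zeta+B(X,\zeta)+B(\zeta,X)=f$. By (5),
$$\tfrac d{dt}|\zeta|^2+\nu|\zeta|_1^2\le C|X|_1^{4/3}|\zeta|^2+C|f|_{-1}^2,$$
and therefore
$$\sup|\zeta|^2+\int_0^1|\zeta|_1^2\le\Theta\Big(|\zeta_0|^2+\int_0^1|f|_{-1}^2\Big).$$
The equation for $v$ is quadratic, so the implicit function theorem gives smoothness.

First derivatives solve this linear equation with deterministic data. Higher derivatives solve it with $\zeta_0=0$ and with $f$ a sum of terms $-B(\zeta',\zeta'')$ in lower derivatives. Since $|B(\zeta',\zeta'')|_{-1}\le C|\zeta'||\zeta''|_1$, induction gives tameness.

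For fixed $\omega$, the first paragraph shows that $x\mapsto X_t$ maps a neighbourhood of each point into a bounded subset of $H^1$. Its derivative is therefore compact. $\square$

Let $\Pi_N$ project on the wave numbers of length at most $N$. For $N\ge2$ and $1/h\in\mathbb N$, set $u_0=\Pi_Nx$ and
$$u_{j+1}-\nu h\Delta u_{j+1}+h\Pi_NB(u_j,u_{j+1})=u_j+\omega_{(j+1)h}-\omega_{jh}.$$
Put $X^{h,N}=u_{1/h}$. This is the semi-implicit Galerkin scheme, studied for example in [11]. Each step is a linear system, which is uniquely solvable because $B(u_j,\cdot)$ is skew. A step costs $\mathcal O(N^6)$.

**Lemma C.2.** There is a $\vartheta_0<1$ such that $\mathbb Ee^{b|X^{h,N}|^2}\le Ce^{b\vartheta_0|x|^2}$ for small $b$, uniformly in $h$ and $N$. All derivatives of $X^{h,N}$ in $x$ have tame norms. For each integer $\sigma\ge1$,
$$|X^{h,N}-X_1|\le\Theta\Big(N^3h^{1/2}+\min\big\{N^{-1/2},\,N^{1/2-\sigma}(1+|x|_\sigma)\big\}\Big).\tag{6}$$

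*Proof. Moments.* Testing the scheme with $u_{j+1}$ gives
$$|u_{j+1}|^2+2\nu h|u_{j+1}|_1^2\le|u_j+\omega_{(j+1)h}-\omega_{jh}|^2 .$$
For small $b$, a Gaussian integral then yields
$$\mathbb E\big[\exp\big(b|u_{j+1}|^2+2b\nu h|u_{j+1}|_1^2\big)\,\big|\,u_j\big]\le\exp\big(b(1+\nu h)|u_j|^2+Ch\big).$$
Recall that $|u|\le|u|_1$. Iteration gives the first claim, since
$$\Big(\frac{1+\nu h}{1+2\nu h}\Big)^{1/h}\le e^{-\nu/(1+2\nu)}=:\vartheta_0 .$$
The same inequality shows that $\exp\big(b(1+\nu h)|u_j|^2+b\nu h\sum_{1\le i\le j}|u_i|_1^2-Chj\big)$ is a supermartingale. Hence $\exp(Ch\sum_{j\ge1}|u_j|_1^{4/3})$ is tame.

*A linear estimate.* Let $(v_j)$ be arbitrary, and let $\zeta_j\in\Pi_NH$ satisfy
$$\zeta_{j+1}-\zeta_j-\nu h\Delta\zeta_{j+1}+h\Pi_N\big[B(v_j,\zeta_{j+1})+B(\zeta_j,u_{j+1})\big]=hf_j.\tag{7}$$
Put $Y=|\zeta_{j+1}|^2+\nu h|\zeta_{j+1}|_1^2$, $y=|\zeta_j|^2+Ch|f_j|_{-1}^2$ and $A=Ch|u_{j+1}|_1^{4/3}$. Testing with $\zeta_{j+1}$ and using (5) gives $Y\le y+Ay^{2/3}Y^{1/3}$. Thus $Y\le(1+A)^{3/2}y$, and by iteration
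$$\max_j|\zeta_j|^2+h\sum_{j\ge1}|\zeta_j|_1^2\le\Theta\Big(|\zeta_0|^2+h\sum_j|f_j|_{-1}^2\Big).\tag{8}$$
Derivatives in $x$ satisfy (7) with $v_j=u_j$. They are tame by the induction used in Lemma C.1.

*The error.* Let $v_j=\Pi_NX_{jh}$. Then $\zeta_j=v_j-u_j$ satisfies (7), with $\zeta_0=0$ and
$$hf_j=\int_{jh}^{(j+1)h}\Big(\nu\Delta(\Pi_NX_r-v_{j+1})+\Pi_N\big[B(v_j,v_{j+1})-B(X_r,X_r)\big]\Big)dr.$$
Add and subtract $B(\Pi_NX_r,\Pi_NX_r)$ inside the bracket. This splits $f_j$ into a temporal and a spatial part.

Let $o_j$ be the oscillation of $\Pi_NX$ over the $j$-th step. By (5), the temporal part has $|\cdot|_{-1}$ norm at most $CN(1+\sup|X|)o_j$. The drift of $\Pi_NX$ is bounded by $CN^2(1+\sup|X|)^2$. Together with Brownian scaling, this gives $(h\sum_jo_j^2)^{1/2}\le\Theta N^2h^{1/2}$.

For the spatial part, write
$$B(X,X)-B(\Pi_NX,\Pi_NX)=B(X,X-\Pi_NX)+B(X-\Pi_NX,\Pi_NX).$$
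By (5), its $|\cdot|_{-1}$ norm is at most $CN^{1/2-\sigma}|X|\,|X|_\sigma$. Use this once with $\sigma=1$ and (F1), and once with the given $\sigma$ and Lemma C.1. Now (8) and $|X_1-\Pi_NX_1|\le N^{-\sigma}|X_1|_\sigma$ give (6). $\square$

Fix $a>0$ so small that (F1) and Lemma C.2 apply with $b=4a$, and let $W=e^{a|x|^2}$. By Hölder's inequality there is a $\vartheta<1$ such that, for every tame $\Theta$,
$$\|\Theta\,W(Z)\|_{\mathbb L_2}\le CW(x)^\vartheta,\qquad Z\in\{X_{1/4},X_{1/2},X_1,\Pi_{N'}X^{h,N}\},\tag{9}$$
for any $N'$. For the same $Z$, the chain rule gives
$$\|D^j_x\,\mathbb E\psi(Z)\|\le C_j\|\psi\|_jW(x)^\vartheta.\tag{10}$$
Differentiation under the expectation is valid because the pathwise derivatives are continuous in $x$ and locally bounded in $\mathbb L_2$. In particular (B1) holds. By Lemma C.1, the laws $P_t(x,\cdot)$ are also tight as $x$ ranges over a ball.

### C.3 Smoothing and Irreducibility

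The next lemma uses the approximate integration by parts of Hairer and Mattingly [13]. It was applied to first derivatives of time-homogeneous Feynman–Kac semigroups in [20]. One such integration suffices at every order.

**Lemma C.3.** Both $P_{1/2}$ and $P_1$ satisfy the inequality in (B2).

*Proof.* Let $t\in\{1/4,1/2\}$. Let $\xi_1,\xi_2,\dots$ be the Gaussian coordinates of $\omega$ in an orthonormal basis of the Cameron–Martin space. Put
$$\mathcal J=D_xX_t,\qquad A_n=D_{(\xi_1,\dots,\xi_n)}X_t,\qquad R_n=(\mathrm{Id}+nA_nA_n^*)^{-1}.$$
The operators $R_n$ decrease, and $0\le R_n\le\mathrm{Id}$. If $y=A_jz$ and $n\ge j$, then $\langle R_ny,y\rangle\le|z|^2/n$. By (F2), such $y$ are almost surely dense, so $R_n\to0$ strongly. Since $\mathcal J$ is compact, $\|\mathcal J^*R_n\mathcal J\|\to0$ almost surely.

The continuous functions $r_n(x)=(\mathbb E\|\mathcal J^*R_n\mathcal J\|)^{1/2}$ therefore decrease to zero. By Dini's theorem, they do so uniformly on compact sets. Note also that $\|R_n\mathcal J\|^2\le\|\mathcal J^*R_n\mathcal J\|$.

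For unit vectors $e_1,\dots,e_m$, the only term of $D^mP_t\psi(x)[e_1,\dots,e_m]$ which contains $D^m\psi$ is
$$\mathbb E\,D^m\psi(X_t)[\mathcal Je_1,\dots,\mathcal Je_m].$$
Write $\mathcal Je_1=R_n\mathcal Je_1+A_nv$, where $v=nA_n^*R_n\mathcal Je_1\in\mathbb R^n$. By (9), the first part contributes at most $Cr_n(x)W(x)\|\psi\|_m$.

For the second part, let $F=D^{m-1}\psi(X_t)[\mathcal Je_2,\dots,\mathcal Je_m]$. Up to terms in which $\partial_{\xi_i}$ falls on $\mathcal J$, its contribution is
$$\sum_{i\le n}\mathbb E[v_i\,\partial_{\xi_i}F]=\sum_{i\le n}\mathbb E[(\xi_iv_i-\partial_{\xi_i}v_i)F].$$
All of these terms involve only $D^{m-1}\psi$ and factors that are tame for fixed $n$. Combining this with (10),
$$\|D^mP_t\psi(x)\|\le W(x)\big(C\min\{r_n(x),1\}\|\psi\|_m+C_n\|\psi\|_{m-1}\big),$$
where $C$ does not depend on $n$. Apply $P_t$ once more, using the chain rule and (9):
$$\frac{\|D^mP_{2t}\psi(x)\|}{W(x)}\le CW(x)^{\vartheta-1}\big\|\min\{r_n(X_t),1\}\big\|_{\mathbb L_2}\|\psi\|_m+C_n'\|\psi\|_{m-1}.$$
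Outside a large ball, the coefficient of $\|\psi\|_m$ is below $\theta$ for every $n$. Inside that ball it is below $\theta$ for large $n$, by tightness. The derivatives of order below $m$ are covered by (10). $\square$

**Lemma C.4.** $M$ satisfies (B3).

*Proof.* Write $P=P_{1/2}$. By Lemma C.3 and (10), $\|Mf\|_1\le\theta\|f\|_1+C_\theta\|Pf\|_0$ for any $\theta>0$. It is therefore enough to show that, for any $\theta'>0$ and all $f\ge0$,
$$\|Pf\|_0\le3\theta'\|f\|_1+C\inf_{\mathbb B}Mf.\tag{11}$$

Outside a large ball, $Pf\le\theta'\|f\|_1W$ by (9). Inside that ball, tightness and (9) give a compact set $\mathcal F$ with $P(W1_{\mathcal F^c})\le\theta'$.

Cover $\mathcal F$ by finitely many open balls $O_i$, so small that every $f$ oscillates by at most $\theta'\|f\|_1$ on each. Inside the large ball,
$$Pf\le2\theta'\|f\|_1+\max_i\inf_{O_i}f.$$

Finally, $\inf_{x\in\mathbb B}M(x,O_i)>0$. Indeed, the first half-step lands in a fixed compact set with probability at least $1/2$, and on that set $P(\cdot,O_i)$ has a positive minimum. Hence $\inf_{O_i}f\le C\inf_{\mathbb B}Mf$, which proves (11). $\square$

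### C.4 Proof of Theorem 5.1

Assumption 2.2 follows from Proposition B.1. Fix an integer $\sigma\ge1$ and put $V(x)=W(x)(1+|x|_\sigma)$. For $Y=\Pi_{N'}X^{h,N}$,
$$|Y-X_1|\le|X^{h,N}-X_1|+N'^{-\sigma}|X_1|_\sigma,\qquad|Y|_\sigma\le|X_1|_\sigma+N'^\sigma|X^{h,N}-X_1|,\tag{12}$$
and
$$|\psi(Y)-\psi(X_1)|\le\|\psi\|_1\,|Y-X_1|\,\big(W(Y)+W(X_1)\big).\tag{13}$$

*The convergent scheme.* Let $M_\delta(x,\cdot)$ be the law of $Y$, with $N=\lceil2\delta^{-4}\rceil$, $h=N^{-7}$ and $N'=\delta^{-2/\sigma}$. Its cost is polynomial in $1/\delta$.

By (6) and (12), $|Y-X_1|\le\delta^2\Theta$ and $|Y|_\sigma\le\Theta$. So (9) gives Assumption 2.3(2) with $\widetilde W=CW^\vartheta$, and (10) gives $\|M_\delta\psi\|_m\le C_m\|\psi\|_m$.

Let $F=(M-M_\delta)\psi$ and $m\ge1$. By (13), (9) and (10),
$$|F|\le C\delta^2\|\psi\|_1W^\vartheta,\qquad\|D^jF\|\le C\|\psi\|_{2m}W^\vartheta\quad(j\le2m).$$
Apply the Landau–Kolmogorov interpolation inequality on unit segments, followed by polarization. For $j\le m$,
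$$\|D^jF(x)\|\le C\delta\|\psi\|_{2m}\sup_{|y-x|\le1}W(y)^\vartheta\le C\delta\|\psi\|_{2m}W(x).$$
Thus Assumption 2.3 holds.

*The solver.* Let $Y_l$ be $Y$ with
$$N=\lceil2^{(l+1)/(\sigma-1/2)}\rceil,\qquad h=N^{-2\sigma-5},\qquad N'=2^{l/\sigma}.$$
Then $N^3h^{1/2}=N^{1/2-\sigma}\le2^{-l}$. By (6) and (12),
$$|Y_l-X_1|\le2^{-l}(1+|x|_\sigma)\Theta,\qquad|Y_l|_\sigma\le(1+|x|_\sigma)\Theta .$$
Put $\Delta_0=\delta_{Y_0}$ and $\Delta_l=\delta_{Y_l}-\delta_{Y_{l-1}}$, where both points use one Brownian path sampled on the union of their grids.

By (9) and (13), Corollary 4.1 applies with $q=s=1$, $\alpha=1$, $\beta=2$ and $\gamma=(2\sigma+C')/(\sigma-1/2)$, where $C'$ does not depend on $\sigma$. Hence $\kappa=\gamma$, which tends to $2$ as $\sigma\to\infty$. Taking $\sigma$ large proves the upper bound.

*The lower bound.* One has $\pi_1\ge c^{-2}M(x_0,\cdot)$. By (F2), Proposition 4.1 applies with $n=1$ for every $d$. $\square$
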